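# Ranking Oracles Meet Disagreeing Users: A Sharp Convergence Threshold for Iterative Local Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimization from the feedback of a crowd whose members have different convex objectives. In iterative local voting, a random user repeatedly moves a shared solution a short distance in her preferred direction. Any limit of this process is a directional equilibrium, but convergence has been known only for special preferences, such as Euclidean distance to an ideal point. We locate the exact threshold for convergence. If every user's loss has condition number at most $\kappa<5+4\sqrt2$, the process converges to the set of equilibria in every dimension, and it needs only rankings of perturbed points. With top-$k$ rankings, an $\varepsilon$-equilibrium takes $O((1+d/k)\varepsilon^{-4})$ rounds. For every $\kappa>5+4\sqrt2$ and every $d\ge3$, some crowd with quadratic losses makes the process circle forever. In the plane it converges for every $\kappa$. For polynomially large $\kappa$, finding an equilibrium by any method is PPAD-hard. The convergence proof constructs a potential that the crowd descends, although its mean direction is in general neither a gradient nor a monotone operator. The same threshold governs SGD with per-example clipping.

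## 1 Introduction

People can often rank a few alternatives when they cannot score them. Tang, Rybin and Chang (2024) turned this into an optimization method, ZO-RankSGD. It asks for a ranking of Gaussian perturbations of the current point, splits the ranking into pairwise comparisons, and averages the corresponding difference vectors. The result estimates the direction of the gradient and discards its length.

With one objective, the lost length only affects the step size. With many users who disagree, it changes the problem: the algorithm follows the average of their *unit* gradients, and no objective is evidently being minimized. This process has been studied in collective decision-making since Hylland and Zeckhauser (1980). We determine when it converges.

**Problem formulation.** A crowd is a distribution over users $v$. Each user has a convex loss $f_v:\mathbb R^d\to\mathbb R$ with minimizer $a_v$, her ideal point. Decisions lie in a compact convex set $\mathcal X$ of diameter $D>0$. Define

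$$u_v(x)=\frac{\nabla f_v(x)}{\|\nabla f_v(x)\|},\qquad F(x)=\mathbb E_v[u_v(x)],$$

with $u_v(a_v)=0$.

**Definition 1 (Directional equilibrium).** For $x\in\mathcal X$, let
$$\mathrm{Gap}(x)=\frac1D\max_{x'\in\mathcal X}\langle F(x),x-x'\rangle .$$
The point $x$ is an $\varepsilon$-equilibrium if $\mathrm{Gap}(x)\le\varepsilon$, and an equilibrium if $\mathrm{Gap}(x)=0$.

In the interior of $\mathcal X$, this is the condition $F(x)=0$ of Chung and Duggan (2018). By convexity, no feasible point is strictly preferred to an equilibrium by all users.

*Iterative local voting* (ILV) with Euclidean neighborhoods (Garg et al., 2019) draws a fresh user $v_t$ in each round and sets

$$x_t=\Pi_{\mathcal X}\Big(\operatorname*{arg\,min}_{\|x-x_{t-1}\|\le\eta_t}f_{v_t}(x)\Big).\tag{1}$$

The question is whether $x_t$ approaches an equilibrium.

**Applications.** ILV was designed for decisions such as participatory budgeting. The same dynamics arise when a shared model is tuned online from the rankings of many annotators. They also arise in private learning, where each example's gradient is clipped before averaging (Abadi et al., 2016).

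### 1.1 Related works

**Local voting.** Aggregating normalized directions was proposed by Hylland and Zeckhauser (1980) and by Benjamin et al. (2013). The closest work to ours is Garg et al. (2019), who assume that ideal points have a bounded density. For Euclidean neighborhoods, they prove convergence when losses are Euclidean distances or weighted sums of blockwise distances. In those cases the update is a stochastic subgradient step on a convex function. For general concave utilities, they show that *if* the iterates converge, the limit is a directional equilibrium. Convergence itself is left open. We know of no theorem that covers even slightly elongated, differently oriented ellipsoidal preferences.

**Optimization with rankings.** Saha et al. (2021) estimate normalized gradients from single comparisons. We use the ranking estimator of Tang et al. (2024), together with their idea of bounding its variance by counting edges and neighboring edge pairs. Both papers treat one objective. Barakat (2026) studies comparison-based learning in games, where each player controls her own variables.

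**Per-example clipping.** Song et al. (2021) show that clipped gradient descent minimizes a modified convex loss for generalized linear models, and that in other models the clipped field need not be a gradient. Koloskova et al. (2023) quantify the bias that clipping causes relative to the average loss. We ask whether the clipped dynamics approach rest points at all.

**Area-contracting flows.** Smith (1986) and Li and Muldowney (1995) prove that bounded trajectories of flows which contract two-dimensional area converge to equilibria. We take the idea of area contraction from them. Their convergence theorems are qualitative and deterministic. To obtain rates under noise, we construct an explicit potential, which we have not seen elsewhere.

**Contributions in this work.** Let $\kappa_*=5+4\sqrt2\approx10.66$.

1. **Convergence with a rate.** If $\kappa<\kappa_*$, or if $d=2$, then ILV and its ranking-based version converge almost surely to the set of equilibria. They find an $\varepsilon$-equilibrium in $O(\varepsilon^{-4})$ rounds. The threshold allows indifference ellipsoids with axis ratio up to $3.26$ and arbitrary orientations.
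2. **A matching counterexample.** Convergence fails for every $\kappa>\kappa_*$ and every $d\ge3$.
3. **A computational barrier.** For $\kappa=O(d^4)$, finding an approximate equilibrium is PPAD-hard.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\Pi_{\mathcal X}$ the Euclidean projection, and $\nabla F$ the Jacobian of a vector field $F$. For a unit vector $u$, let $P_u=I-uu^\top$.

**Paper organization.** Section 2 develops the estimator and the potential. Section 3 gives the convergence theorem, Section 4 gives the negative results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Finding a potential from the rankings of a crowd

**Assumption 1.** We have $d\ge2$, and:

1. Every $f_v$ is twice continuously differentiable, with $I\preceq\nabla^2f_v\preceq\kappa I$.
2. $W:=\sup_x\mathbb E_v\|x-a_v\|^{-1}$ is finite.

The normalization in part 1 is free, since an increasing transformation of $f_v$ changes no response. Part 2 holds whenever the ideal points have a bounded density. For example, if they are uniform on a ball $\mathcal X$, then $WD\le4$ in every dimension.

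### 2.1 A rank-based estimator for the mean direction

Fix $m\ge2$ and $1\le k\le m$. Draw one user $v$ and independent vectors $\xi_1,\dots,\xi_m\sim\mathcal N(0,I_d)$. The user lists, in order, her best $k$ of the points $x+\mu\xi_i$.

Let $\mathcal E$ be the set of pairs $(i,j)$ for which this list shows that $i$ is preferred to $j$. Let $N(\mathcal E)$ count the ordered pairs of distinct edges that share a node. The estimator of Tang et al. is

$$\tilde g(x)=\frac1{|\mathcal E|}\sum_{(i,j)\in\mathcal E}(\xi_j-\xi_i).\tag{2}$$

**Lemma 1.** There is a constant $\alpha=\alpha_{m,k}\ge1/\sqrt\pi$ such that, under Assumption 1, $g=\tilde g(x)/\alpha$ satisfies

$$\|\mathbb Eg-F(x)\|\le\delta,\qquad \mathbb E\|g\|^2\le1+\pi d\,\frac{2|\mathcal E|+N(\mathcal E)}{|\mathcal E|^2}+\delta\le1+\frac{4\pi d}{k}+\delta,$$

where $\delta=2m^4d^2\kappa W\mu$.

The constant $\alpha$ is the same for all users, so rankings give every user a pull of equal strength.

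### 2.2 From curvature to area contraction

The Jacobian of $u_v$ is $P_uH/\|\nabla f_v\|$, where $u=u_v(x)$ and $H=\nabla^2f_v(x)$. For any $\kappa>1$, this matrix can be asymmetric and its quadratic form can be negative. We therefore examine its action on planes. Define

$$c(J)=\min\{\operatorname{tr}(QJ): Q\text{ is an orthogonal projector of rank }2\}.$$

**Lemma 2.** If $\|u\|=1$ and $I\preceq H\preceq\kappa I$, then $J=P_uH$ satisfies

$$\|J-J^\top\|\le\frac{\kappa-1}2,\qquad c(J)\ge b(\kappa):=1-\frac{(\kappa-1)^2}{8(\kappa+1)}.$$

For $d\ge3$, the second bound is attained. For $d=2$, we have $c(J)\ge1$.

For $\kappa\ge1$, the number $b(\kappa)$ is positive exactly when $\kappa<\kappa_*$. The two bounds combine into a condition that survives averaging over users. Let

$$\mathcal C_\beta=\{J: c(J)\ge0,\ \|J-J^\top\|\le\beta\,c(J)\}.$$

Since $c$ is concave and positively homogeneous, $\mathcal C_\beta$ is a closed convex cone. It contains all symmetric positive semidefinite matrices.

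**Definition 2.** A field $F:\mathbb R^d\to\mathbb R^d$ is $(\Lambda,\beta)$-regular, where $\Lambda\ge1/D$, if $\|F\|\le1$, $F$ is $\Lambda$-Lipschitz, and $\nabla F\in\mathcal C_\beta$ almost everywhere.

**Lemma 3.** Suppose that Assumption 1 holds, and that $d=2$ or $\kappa<\kappa_*$. Then $F$ is $(\Lambda,\beta)$-regular with

$$\Lambda=\max\{\kappa W,1/D\},\qquad \beta=\begin{cases}(\kappa-1)/2,&d=2,\\ (\kappa-1)/(2b(\kappa)),&d\ge3.\end{cases}$$

### 2.3 From area contraction to a potential

The next lemma is our main tool. From now on, let $K=\sqrt{1+\beta^2}$.

**Lemma 4.** Let $\Phi:\mathbb R^d\to\mathbb R^d$ be smooth and globally Lipschitz. Suppose that $\nabla\Phi\in\mathcal C_\beta$ everywhere and $\inf_xc(\nabla\Phi(x))>0$. Then there are a $C^1$ function $V$ and skew-symmetric matrices $B(x)$ with $\|B(x)\|\le\beta$ such that $\nabla V=(I+B)\Phi$. In particular,

$$\langle\nabla V,\Phi\rangle=\|\Phi\|^2,\qquad\|\Phi\|\le\|\nabla V\|\le K\|\Phi\|.\tag{3}$$

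**Discussion on Lemma 4.** The field makes an angle of at most $\arctan\beta$ with a true gradient, whatever the dimension. For $\kappa=1$, the crowd's potential is the mean distance $\mathbb E\|x-a_v\|$. For larger $\kappa$, it depends on entire trajectories of the flow. The algorithm never computes it.

The lemma gives no second derivatives for $V$ and does not account for $\mathcal X$. A penalty and a Moreau envelope resolve both issues. This use of the envelope follows Davis and Drusvyatskiy (2019).

**Lemma 5.** If $F$ is $(\Lambda,\beta)$-regular, there is a continuous $U:\mathcal X\to[0,KD]$ with the following property. For every $x\in\mathcal X$, every $\eta>0$, and every random vector $g$ with $\|\mathbb Eg-F(x)\|\le\delta$ and $\mathbb E\|g\|^2\le\sigma^2$,

$$\mathbb E\,U\big(\Pi_{\mathcal X}(x-\eta g)\big)\le U(x)-\frac\eta{16}\mathrm{Gap}(x)^2+K^2\eta\delta^2+K^2\Lambda\sigma^2\eta^2.$$

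## 3 Crowd-RankSGD: Local Voting with Ranking Oracles

Algorithm 1 is projected ZO-RankSGD with a new user in each round.

**Algorithm 1 (Crowd-RankSGD).** Input: $x_0\in\mathcal X$, step sizes $\eta_t$, radii $\mu_t$, and integers $m,k$. For $t=1,2,\dots$:

1. Draw a user $v_t$ and vectors $\xi_1,\dots,\xi_m\sim\mathcal N(0,I_d)$.
2. Obtain her top-$k$ ranking of the points $x_{t-1}+\mu_t\xi_i$.
3. Compute $g_t=\tilde g(x_{t-1})/\alpha_{m,k}$ from (2).
4. Set $x_t=\Pi_{\mathcal X}(x_{t-1}-\eta_tg_t)$.

### 3.1 Theoretical guarantee of Crowd-RankSGD

We analyze every iteration of the form

$$x_t=\Pi_{\mathcal X}(x_{t-1}-\eta_tg_t),\qquad\|\mathbb E_{t-1}g_t-F(x_{t-1})\|\le\delta_t,\qquad\mathbb E_{t-1}\|g_t\|^2\le\sigma^2.\tag{4}$$

Here $\eta_t$ and $\delta_t$ are deterministic, and $\mathbb E_{t-1}$ conditions on the past.

**Theorem 1.** If $F$ is $(\Lambda,\beta)$-regular, then (4) satisfies

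$$\sum_{t=1}^T\eta_t\,\mathbb E\,\mathrm{Gap}(x_{t-1})^2\le16KD+16K^2\sum_{t=1}^T\big(\eta_t\delta_t^2+\Lambda\sigma^2\eta_t^2\big).\tag{5}$$

If also $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$ and $\sum\eta_t\delta_t^2<\infty$, then the distance from $x_t$ to the set of equilibria tends to zero almost surely.

**Corollary 1.** Suppose that Assumption 1 holds, and that $d=2$ or $\kappa<\kappa_*$.

(a) If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then ILV converges almost surely to the set of equilibria. So does Algorithm 1 with $\mu_t=O(\eta_t)$.

(b) Let $0<\varepsilon\le1$. With suitable constant $\eta$ and $\mu$, a uniformly chosen iterate of Algorithm 1 has $\mathbb E\,\mathrm{Gap}^2\le\varepsilon^2$ after
$$T=O\!\left(\frac{K^3\Lambda D\,(1+d/k)}{\varepsilon^4}\right)$$
rounds. For ILV, the same holds without the factor $1+d/k$.

**Effect of $k$ and $\kappa$.** A top-$d$ ranking gives the same bound, up to a constant, as a user's exact local optimum. The condition number enters through $\Lambda$ and through $K$, which is $O(1/(\kappa_*-\kappa))$ for $d\ge3$.

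### 3.2 Finite crowds and per-example clipping

For finitely many losses and a clipping level $h>0$, let

$$F_h(x)=\frac1n\sum_{i=1}^n\frac{\nabla f_i(x)}{\max\{h,\|\nabla f_i(x)\|\}}.$$

**Corollary 2.** Suppose that each $f_i$ is $C^2$ with $\lambda_iI\preceq\nabla^2f_i\preceq\kappa\lambda_iI$ for some $\lambda_i>0$, and that $d=2$ or $\kappa<\kappa_*$. With step sizes as in Corollary 1(a), projected SGD with per-example clipping converges almost surely to the set of equilibria of $F_h$. Independent Gaussian noise of fixed variance may be added to each update direction.

These equilibria need not minimize the average loss.

**Remark 1.** Without clipping, a finite crowd violates Assumption 1(2), because $F$ jumps at each ideal point. If the $n$ ideal points are distinct, then $\|F-F_h\|\le1/n$ for small $h$. Applying (5) to $F_h$ shows that steps along $u_{v_t}$ reach a gap of $\varepsilon+O(K/n)$. The second term has the order of the jumps.

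## 4 Beyond the threshold

### 4.1 Circling forever

**Theorem 2.** Let $d\ge3$ and $\kappa>\kappa_*$. There are a crowd of quadratic losses satisfying Assumption 1, a circle $\Gamma$, and constants $r,\delta_0,C>0$ such that the following hold whenever $\mathcal X$ contains the unit ball.

(a) The tube $\mathcal T=\{x:\operatorname{dist}(x,\Gamma)\le r\}$ lies in the interior of $\mathcal X$ and contains no equilibrium.

(b) Every iteration (4) with $\delta_t\le\delta_0$ and $\operatorname{dist}(x_0,\Gamma)\le r/2$ stays in $\mathcal T$ forever with probability at least $1-C\sigma^2\sum_t\eta_t^2$.

(c) If in addition $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then on that event $x_t$ almost surely has no limit.

The ideal points have bounded support and bounded density. Conclusions (a)–(c) also hold for a finite crowd.

Thus ILV and Algorithm 1 fail with probability close to one when $\eta_t=\mu_t=\eta_0/t$ and $\eta_0$ is small. This happens even if $\mathcal X$ contains every ideal point. The finite crowd shows that Corollary 2 is sharp too, since $F_h=F$ on $\mathcal T$ for small $h$.

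### 4.2 Hardness for ill-conditioned users

**Theorem 3.** It is PPAD-hard to find a $d^{-9}$-equilibrium of $2(d-1)$ equally weighted, explicitly given quadratic losses with $\kappa=O(d^4)$. This holds when $\mathcal X$ is a product of two simplices lying in a coordinate hyperplane.

## 5 Conclusion

Below condition number $5+4\sqrt2$, a crowd that supplies only local rankings descends a potential and approaches its directional equilibria. Above that value, it can circle forever in dimension three and higher. We have not decided the single case $\kappa=\kappa_*$, and for finite crowds without clipping our guarantee is approximate. It also remains open whether other procedures can find equilibria efficiently for every constant $\kappa$.

## Appendix: Missing Proofs

We repeatedly use $\|\nabla f_v(x)\|\ge\|x-a_v\|$, which follows from Assumption 1(1).

### Proof of Lemma 1

The cases $k=m$ and $k=m-1$ give the same graph, which has $|\mathcal E|=km-k(k+1)/2\ge k(m-1)/2$ edges. Every degree is at most $m-1$, so

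$$\frac{2|\mathcal E|+N(\mathcal E)}{|\mathcal E|^2}=\frac{\sum_i\deg(i)^2}{|\mathcal E|^2}\le\frac{2(m-1)}{|\mathcal E|}\le\frac4k.$$

For the rest of the proof, assume $k\le m-1$.

*Linear losses.* Fix a user with $a_v\ne x$, and put $u=u_v(x)$. Let $\bar g$ be the estimator (2) obtained by ranking the numbers $Z_i=\langle u,\xi_i\rangle$. Write $Z_{(1)}\le\dots\le Z_{(m)}$ for their order statistics, and define

$$A_i=\sum_{j>i}\mathbb E[Z_{(j)}-Z_{(i)}],\qquad\alpha=\frac1{|\mathcal E|}\sum_{i\le k}A_i.$$

The components of the $\xi_i$ orthogonal to $u$ are independent of the ranking. Hence $\mathbb E\bar g=\alpha u$.

The $A_i$ are nonincreasing, and $\sum_{i<m}A_i=\binom m2\cdot2/\sqrt\pi$. Thus $\sum_{i\le k}A_i\ge km/\sqrt\pi$, which gives $\alpha\ge1/\sqrt\pi$.

Let $w_i$ be the indegree minus the outdegree of the node of rank $i$. The part of $\bar g$ orthogonal to $u$ has second moment $(d-1)\|w\|^2/|\mathcal E|^2$. Its component along $u$ is $\sum_iw_iZ_{(i)}/|\mathcal E|$. This is a $(\|w\|/|\mathcal E|)$-Lipschitz function of $Z$, so the Gaussian Poincaré inequality bounds its variance by $\|w\|^2/|\mathcal E|^2$. Since $\|w\|^2\le\sum_i\deg(i)^2$,

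$$\mathbb E\|\bar g\|^2\le\alpha^2+d\,\frac{2|\mathcal E|+N(\mathcal E)}{|\mathcal E|^2}.$$

*General losses.* Put $S^2=\sum_i\|\xi_i\|^2$ and $\tau=\kappa\mu/(2\|x-a_v\|)$. The Taylor remainder of $f_v(x+\mu\xi_i)$ lies in $[0,\kappa\mu^2S^2/2]$. Hence $\tilde g=\bar g$ unless $|Z_i-Z_j|\le\tau S^2$ for some $i\ne j$.

Given $S$, the variable $(Z_i-Z_j)/(\sqrt2S)$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{md}$. Its density is at most $\sqrt{md}/2$. Therefore

$$\Pr(\tilde g\ne\bar g\mid S)\le\frac{m^2\sqrt{md}\,\tau S}{2\sqrt2}.$$

Both estimators have norm at most $\sqrt2S$. Also $\mathbb ES^2=md$ and $\mathbb ES^3\le\sqrt2(md)^{3/2}$. It follows that

$$\mathbb E\|\tilde g-\bar g\|\le m^4d^2\tau,\qquad\mathbb E\|\tilde g\|^2\le\mathbb E\|\bar g\|^2+m^4d^2\tau.$$

Average over users, using $\mathbb E_v\tau\le\kappa W\mu/2$, and divide by $\alpha$ and $\alpha^2$ respectively. ∎

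### Proof of Lemma 2

The matrix $J-J^\top=Huu^\top-uu^\top H$ has norm

$$\|P_uHu\|=\Big\|P_u\Big(H-\frac{\kappa+1}2I\Big)u\Big\|\le\frac{\kappa-1}2.$$

Every plane has an orthonormal basis $e_1,e_2$ with $e_2\perp u$. Let $Q$ be its projector and put $s=\|P_ue_1\|$. If $s=0$, then $\operatorname{tr}(QJ)=e_2^\top He_2\ge1$. This always happens when $d=2$.

Otherwise, write $P_ue_1=sw$. Then $\|w\|=1$ and $\langle w,e_1\rangle=s$, so

$$4w^\top He_1=(w+e_1)^\top H(w+e_1)-(w-e_1)^\top H(w-e_1)\ge2(1+s)-2\kappa(1-s).$$

Consequently,

$$\operatorname{tr}(QJ)=e_2^\top He_2+s\,w^\top He_1\ge1+\frac{(\kappa+1)s^2-(\kappa-1)s}2\ge b(\kappa).$$

For $d\ge3$, equality holds for the plane $\operatorname{span}(e_1,e_2)$ when

$$s=\frac{\kappa-1}{2(\kappa+1)},\qquad u=\sqrt{1-s^2}\,e_1+se_3,\qquad H=I+(\kappa-1)\frac{(w-e_1)(w-e_1)^\top}{\|w-e_1\|^2},\tag{6}$$

where $w=se_1-\sqrt{1-s^2}\,e_3$. Indeed, $H$ fixes $e_2$ and $w+e_1$, and multiplies $w-e_1$ by $\kappa$. ∎

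### Proof of Lemma 3

For $h>0$, the field $\nabla f_v/\max\{h,\|\nabla f_v\|\}$ is $(\kappa/h)$-Lipschitz. The set $\{\|\nabla f_v\|=h\}$ has measure zero because $\nabla f_v$ is bi-Lipschitz. Off this set, the Jacobian is either $H/h$ or $P_uH/\|\nabla f_v\|$. In both cases it lies in $\mathcal C_\beta$, by Lemma 2, and has norm at most $\kappa/\|x-a_v\|$.

By Fubini's theorem and convexity of $\mathcal C_\beta$, the average $F_h$ of these fields is $(\Lambda,\beta)$-regular. Moreover,

$$\|F_h(x)-F(x)\|\le\Pr(\|x-a_v\|\le h)\le hW.$$

Regularity survives uniform limits, because a Lipschitz field has its Jacobian in a closed convex set almost everywhere exactly when all its mollifications do. Let $h\to0$. ∎

### Proof of Lemma 4

Let $\varphi_t$ be the flow of $\dot x=-\Phi(x)$. Write

$$M_t=\nabla\varphi_t(x),\qquad J_t=\nabla\Phi(\varphi_t(x)),\qquad c_t=c(J_t)\ge\underline c>0.$$

Then $\dot M_t=-J_tM_t$ and $\Phi(\varphi_t(x))=M_t\Phi(x)$.

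*Step 1: Areas contract.* For linearly independent unit vectors $y,z$, let $Y_t=[M_ty,\ M_tz]$. Its columns span a parallelogram of area $A_t=\det(Y_t^\top Y_t)^{1/2}$. If $Q_t$ is the projector onto their span, then

$$\frac d{dt}\log A_t=-\operatorname{tr}(Q_tJ_t)\le-c_t.$$

For a skew-symmetric matrix $S$, we have $|\langle M_ty,SM_tz\rangle|\le\|S\|A_t$. To see this, subtract from $M_tz$ its component along $M_ty$. Thus $\Omega_t:=M_t^\top(J_t^\top-J_t)M_t$ satisfies

$$\|\Omega_t\|\le\beta c_t\exp\Big(-\int_0^tc_s\,ds\Big).\tag{7}$$

The right side has integral at most $\beta$, and its tail beyond time $T$ is at most $\beta e^{-\underline cT}$. Hence $B_T=\int_0^T\Omega_t\,dt$ converges uniformly in $x$ to a continuous skew-symmetric $B$ with $\|B\|\le\beta$. Since $\Phi$ is globally Lipschitz, $c_t$ is bounded, so also $\Omega_T\to0$ uniformly.

*Step 2: An identity.* Let $\omega_t(x)=M_t^\top\Phi(\varphi_t(x))$. Differentiation gives

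$$\partial_t\omega_t=-M_t^\top(J_t^\top+J_t)\Phi(\varphi_t(x)),\qquad\nabla_x\|\Phi(\varphi_t(x))\|^2=2M_t^\top J_t^\top\Phi(\varphi_t(x)).$$

The sum of these two expressions is $\Omega_t\Phi(x)$. Integrating in $t$, with $\omega_0=\Phi$, yields

$$\nabla_x\int_0^T\|\Phi(\varphi_t(x))\|^2dt+\omega_T(x)=(I+B_T(x))\Phi(x).\tag{8}$$

*Step 3: The remainder is almost a gradient.* In $\nabla\omega_T$, the terms containing second derivatives of $\varphi_T$ form a symmetric matrix. Therefore $(\nabla\omega_T)^\top-\nabla\omega_T=\Omega_T$.

Define $\Psi_T(x)=\int_0^1\langle\omega_T(sx),x\rangle\,ds$. Comparing its gradient with $\omega_T(x)=\int_0^1\frac d{ds}[s\,\omega_T(sx)]\,ds$ gives

$$\nabla\Psi_T(x)=\omega_T(x)+\int_0^1s\,\Omega_T(sx)\,x\,ds.$$

Now set $V_T(x)=\int_0^T\|\Phi(\varphi_t(x))\|^2dt+\Psi_T(x)$. By (8) and Step 1, $\nabla V_T\to(I+B)\Phi$ locally uniformly. Hence $V_T-V_T(0)$ converges to a $C^1$ function $V$ with this gradient. Finally, (3) follows from $B\Phi\perp\Phi$. ∎

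### Proof of Lemma 5

Put $\gamma=1/(2\Lambda K^2)$ and fix $x_\circ\in\mathcal X$. Constants in $O(\cdot)$ below are independent of $h\in(0,1]$ and of $x\in\mathcal X$.

*Step 1: Penalization.* Let $N_h(y)=(y-\Pi_{\mathcal X}y)/h$. This is the gradient of a convex function, so its Jacobian lies in $\mathcal C_\beta$ almost everywhere. Mollify $F+N_h$ with uniform error at most $h$, and add $h(y-x_\circ)$. The resulting field $\Phi_h$ satisfies the hypotheses of Lemma 4. Let $V_h$ be its potential.

Let $\mathcal X_h=\{y:\operatorname{dist}(y,\mathcal X)\le3h\}$. Outside $\mathcal X_h$, the component of $\Phi_h(y)$ along $y-\Pi_{\mathcal X}y$ is at least $3-1-h\ge1$. Here we used $\langle y-x_\circ,y-\Pi_{\mathcal X}y\rangle\ge0$. Thus every trajectory of $-\Phi_h$ reaches $\mathcal X_h$.

By (3), $V_h$ is nonincreasing along trajectories, so it attains its global minimum in $\mathcal X_h$. Normalize that minimum to zero. We have $\|\Phi_h\|=O(1)$ on $\mathcal X_h$ and $\|\Phi_h\|\le1+O(h)$ on $\mathcal X$. Therefore $0\le V_h\le KD+O(h)$ on $\mathcal X$.

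*Step 2: The envelope.* For $x\in\mathcal X$, define

$$U_h(x)=\min_{y\in\mathbb R^d}\Big\{V_h(y)+\frac{\|x-y\|^2}{2\gamma}\Big\},$$

and let $y_h$ be a minimizer. Since $V_h\ge0$ and $U_h(x)\le V_h(x)$, the points $y_h$ are uniformly bounded. For all $x'\in\mathcal X$,

$$U_h(x')\le U_h(x)+\frac{\|x'-y_h\|^2-\|x-y_h\|^2}{2\gamma}.\tag{9}$$

The functions $U_h$ are therefore uniformly Lipschitz. Along a sequence $h\to0$, they converge uniformly to some $U:\mathcal X\to[0,KD]$.

Fix $x$. Optimality gives $(x-y_h)/\gamma=\nabla V_h(y_h)$. By (3), $\Phi_h(y_h)$ is bounded, and hence so is $N_h(y_h)$. In particular, $\operatorname{dist}(y_h,\mathcal X)=O(h)$.

Along a further subsequence, $y_h\to y\in\mathcal X$ and $N_h(y_h)\to\nu$, where $\langle\nu,x'-y\rangle\le0$ for all $x'\in\mathcal X$. Put $p=(x-y)/\gamma$ and $e=F(y)+\nu$. Inequality (9) holds in the limit for $U$ and $y$, and (3) gives

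$$\langle p,e\rangle=\|e\|^2,\qquad\|p\|\le K\|e\|.$$

*Step 3: Descent.* Since $\langle p,\nu\rangle\le0$ and $F$ is $\Lambda$-Lipschitz,

$$\langle p,F(x)\rangle\ge\|e\|^2-\Lambda\gamma\|p\|^2\ge\tfrac12\|e\|^2.$$

For every $x'\in\mathcal X$,

$$\begin{aligned}\langle F(x),x-x'\rangle&\le\langle F(x),x-y\rangle+\langle F(x)-F(y),y-x'\rangle+\langle e,y-x'\rangle\\&\le(1+\Lambda D)\gamma K\|e\|+D\|e\|\le2D\|e\|.\end{aligned}$$

Thus $\mathrm{Gap}(x)\le2\|e\|$.

Finally, apply the limit of (9) at $x'=\Pi_{\mathcal X}(x-\eta g)$. Projection does not increase the distance to $y$, so

$$\begin{aligned}\mathbb EU(x')-U(x)&\le-\eta\langle p,\mathbb Eg\rangle+\frac{\eta^2\sigma^2}{2\gamma}\\&\le-\frac\eta2\|e\|^2+\eta K\delta\|e\|+K^2\Lambda\sigma^2\eta^2.\end{aligned}$$

The inequality $K\delta\|e\|\le\|e\|^2/4+K^2\delta^2$ completes the proof. ∎

### Proof of Theorem 1

Summing Lemma 5 over the rounds gives (5). Under the summability conditions, (5) implies that $\sum_t\eta_t\mathrm{Gap}(x_{t-1})^2<\infty$ almost surely. Since $\sum\eta_t=\infty$, we get $\liminf_t\mathrm{Gap}(x_t)=0$.

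We finish with an upcrossing argument, as in Bertsekas and Tsitsiklis (2000). The martingale $\sum_t\eta_t(\|g_t\|-\mathbb E_{t-1}\|g_t\|)$ is bounded in $L^2$, so it converges almost surely. Therefore, as $s\to\infty$ and uniformly in $t>s$,

$$\|x_t-x_s\|\le\sigma\sum_{j=s+1}^t\eta_j+o(1).$$

The function $\mathrm{Gap}$ is $2\Lambda$-Lipschitz on $\mathcal X$. Each late passage of $\mathrm{Gap}(x_t)$ from below $\varepsilon$ to above $2\varepsilon$ thus contributes at least $\varepsilon^2(\varepsilon/(2\Lambda\sigma)-o(1))$ to the convergent sum. There are only finitely many such passages, so $\mathrm{Gap}(x_t)\to0$. Compactness of $\mathcal X$ gives the claim. ∎

### Proof of Corollaries 1 and 2

Lemma 3 gives regularity, and Lemma 1 shows that Algorithm 1 has the form (4).

For ILV, write $x=x_{t-1}$, let $x'$ be the minimizer in (1), and put $g_t=(x-x')/\eta_t$. Then $\|g_t\|\le1$. If $\|x-a_v\|>\eta_t$, the optimality condition gives $g_t=u_v(x')$, so

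$$\|g_t-u_v(x)\|\le\frac{2\|\nabla f_v(x')-\nabla f_v(x)\|}{\|\nabla f_v(x)\|}\le\frac{2\kappa\eta_t}{\|x-a_v\|}.$$

If $\|x-a_v\|\le\eta_t$, the final bound is at least $2$ and holds trivially. Hence ILV satisfies (4) with $\sigma=1$ and $\delta_t=2\kappa W\eta_t$. Theorem 1 now gives part (a).

For part (b), take $\eta=\sqrt{D/(K\Lambda\sigma^2T)}$. Then (5) bounds the mean squared gap by

$$32\sqrt{K^3\Lambda D\sigma^2/T}+16K^2\delta^2.$$

For Algorithm 1, choose $\mu$ so that $\delta\le\varepsilon/(8K)$, and take $\sigma^2=2+4\pi d/k$. For ILV, the second term is at most $64K\Lambda D/T$. Both stated bounds follow.

For Corollary 2, the first paragraph of the proof of Lemma 3 applies after rescaling each loss. It shows that $F_h$ is regular with $\Lambda=\max\{\kappa\max_i\lambda_i/h,\,1/D\}$. After division by $h$, the update direction is unbiased for $F_h$ and has bounded second moment. Apply Theorem 1. ∎

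### Proof of Theorem 2

We combine distant users, who create an outward spiral, with nearby users, who confine it.

*Step 1: An outward spiral.* Take $u$ and $H$ from (6), and let $Q$ project onto $\operatorname{span}(e_1,e_2)$. Then $\operatorname{tr}(QP_uH)=b(\kappa)<0$ and $e_2^\top Hu=0$. For a small $\theta>0$, replace $H$ by

$$(1-\theta)H+\theta\Big(I+\frac{\kappa-1}2(u+e_2)(u+e_2)^\top\Big).$$

The spectrum stays in $[1,\kappa]$, and $J=P_uH$ still has $\operatorname{tr}(QJ)<0$. In addition,

$$e_2^\top(J-J^\top)e_1=(e_2^\top Hu)(u^\top e_1)\ne0.$$

Write $x=(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $y^\perp$ be $y$ rotated by a right angle. For $G$ uniform on $SO(2)\times O(d-2)$, the average $\bar J=\mathbb E[GJG^\top]$ has the form

$$\bar Jx=(-\lambda_0y+\omega y^\perp,\ \lambda_1z).$$

Averaging preserves the trace and the skew part of the planar block, so $\lambda_0>0$ and $\omega\ne0$. Also $\lambda_1>0$, because $\operatorname{tr}\bar J=\operatorname{tr}(P_uH)>0$.

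A *distant user* has a random $G$, a random sign, and the loss

$$f(x)=\tfrac12x^\top GHG^\top x\pm R\langle Gu,x\rangle.$$

On the unit ball, her unit gradient is $\pm Gu+GJG^\top x/R+O(R^{-2})$. The mean direction of distant users is therefore $\bar Jx/R+O(R^{-2})$.

*Step 2: Confinement.* A *nearby user* has loss $\frac12\|x-a\|^2$, with $a$ uniform on the unit circle in the plane $z=0$. The mean direction of these users is $\nabla\Psi$, where $\Psi(x)=\mathbb E\|x-a\|$. For $z=0$ and $\rho=\|y\|<1$, Parseval's identity applied to $(1-\rho e^{i\phi})^{1/2}$ gives

$$\Psi(y,0)=\psi(\rho):=\sum_{j\ge0}\binom{1/2}j^2\rho^{2j}.$$

In particular, $\psi'(\rho)/\rho$ has positive derivative on $(0,1)$. Put $\lambda=2\psi'(1/2)$.

Draw a nearby user with probability $\zeta$. Otherwise, draw a distant user with $R=\lambda_0/(\lambda\zeta)$. As $\zeta\to0$, uniformly on $\|x\|\le3/4$,

$$F/\zeta\to F_0:=\nabla\Psi+(\lambda/\lambda_0)\bar Jx.$$

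*Step 3: An attracting circle.* Let $\Gamma=\{\rho=1/2,\ z=0\}$ and $\ell(x)=\operatorname{dist}(x,\Gamma)^2=(\rho-\frac12)^2+\|z\|^2$. The field $F_0$ has three components:

- The angular component is $(\lambda/\lambda_0)\omega\rho$, which is nonzero near $\Gamma$.
- The $z$-component is $(\lambda\lambda_1/\lambda_0+\mathbb E\|x-a\|^{-1})z$.
- The radial component is $A(\rho,z)=\partial_\rho\Psi-\lambda\rho$. At $(1/2,0)$ it satisfies $A=0$, $\partial_\rho A>0$ and, by symmetry, $\nabla_zA=0$.

Taylor expansion gives $\langle F_0,\nabla\ell\rangle\ge c_1\ell$ near $\Gamma$ for some $c_1>0$. So for some $r\le1/4$,

$$F_0\ne0\ \text{ on }\mathcal T,\qquad\langle F_0,\nabla\ell\rangle>0\ \text{ on }\{r^2/4\le\ell\le r^2\}.\tag{10}$$

These are strict conditions on compact sets. They therefore hold for $F$ once $\zeta$ is small, and we fix such a $\zeta$.

All ideal points lie in a compact set disjoint from $\mathcal T$. Hence (10) survives translating each loss by an independent uniform vector from a small ball, which gives the ideal points a bounded density. It also survives a fine finite approximation of the crowd. Since $\mathcal T$ lies in the open unit ball, this proves (a).

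*Step 4: Trapping.* Choose $\delta_0<\frac12\min_{\mathcal T}\|F\|$ so small that the second condition in (10) holds for every vector within $\delta_0$ of $F(x)$. Let $L=\chi\circ\ell$, where $\chi$ is smooth and nondecreasing, equals $0$ on $[0,r^2/4]$, and equals $1$ on $[r^2,\infty)$. Then $L$ is smooth, and $\|\nabla^2L\|\le2C$ for some $C$.

Projection cannot increase $L$, because $L=1$ outside $\mathcal X$. Also $\langle\nabla L(x_{t-1}),\mathbb E_{t-1}g_t\rangle\ge0$. Therefore

$$\mathbb E_{t-1}L(x_t)\le L(x_{t-1})+C\sigma^2\eta_t^2.$$

Initially $L=0$, and at the first exit from $\mathcal T$ we have $L=1$. Optional stopping proves (b).

If the iterates stay in $\mathcal T$, no projection occurs. The martingale $\sum_t\eta_t(g_t-\mathbb E_{t-1}g_t)$ converges almost surely. If $x_t$ had a limit $x_\infty$, then $\sum_t\eta_t\mathbb E_{t-1}g_t$ would converge too. But $\langle\mathbb E_{t-1}g_t,F(x_\infty)\rangle$ would eventually exceed a positive constant, contradicting $\sum\eta_t=\infty$. This proves (c). ∎

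### Proof of Theorem 3

We use the following theorem of Chen, Deng and Teng (2009). Given rational payoff matrices $A,B\in[0,1]^{n\times n}$, it is PPAD-hard to find mixed strategies from which neither player gains more than $1/n$ by deviating.

Let $d=2n+1$ and $\mathcal X=\Delta_n\times\Delta_n\times\{0\}$, where $\Delta_n$ is the probability simplex. Then $D=2$. Define

$$M=-\begin{pmatrix}0&A&0\\B^\top&0&0\\0&0&0\end{pmatrix}.$$

The quantity $\max_{x'\in\mathcal X}\langle Mx,x-x'\rangle$ is the sum of the two players' best gains from deviating.

For $j\le2n$, put

$$h_j=Me_j,\qquad q_j=e_j-h_j+e_d,\qquad z_j=e_j+(1+\|h_j\|^2)e_d.$$

The vectors $e_j,h_j,e_d$ are orthogonal, so $\langle q_j,z_j\rangle=\|q_j\|^2$. With $P_j=P_{q_j/\|q_j\|}$, this gives

$$P_jz_j=z_j-q_j=h_j+\|h_j\|^2e_d.$$

Let $L=C_0n^2$, where $C_0$ is a large absolute integer, and let $H_j=I+Lz_jz_j^\top$. Since $\|h_j\|^2\le n$, we have $I\preceq H_j\preceq\kappa I$ with $\kappa=1+L(1+(n+1)^2)=O(n^4)$.

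Put $R=\kappa^2$ and choose rationals $R_j$ with $R_j\|q_j\|\in[R,R+1]$. The crowd consists of the $4n$ losses

$$f_{j,\pm}(x)=\tfrac12x^\top H_jx\pm R_j\langle q_j,x\rangle.$$

These can be computed in polynomial time.

On $\mathcal X$, the unit gradients of pair $j$ have average $P_jH_jx/R+O(\kappa^2/R^2)$. Since $x_d=0$, we also have $P_jH_jx=P_jx+Lx_j(h_j+\|h_j\|^2e_d)$. Summing over $j$ gives

$$\frac{2nR}LF(x)=Mx+s(x)e_d+O(n/L),$$

where $s(x)$ is a scalar and the implied constant is absolute. The term $s(x)e_d$ is orthogonal to $\mathcal X$.

If $\mathrm{Gap}(x)\le d^{-9}$, the total gain from deviating is therefore at most

$$\frac{4nR}L\,d^{-9}+O(n/L).$$

Choose $C_0$ so that the second term is at most $1/(2n)$. The first term is $O(n^{-2})$. The total is at most $1/n$ for all large $n$, which completes the reduction. ∎
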